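# Recycling the Noise in Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic diffusion samplers draw a new Gaussian vector at every step, and their guarantees require only mean-square accuracy of the denoiser. The standard deterministic samplers have no such guarantee. This paper asks how much of the fresh randomness is needed. We keep the stochastic update, but compute each noise vector from the previous two iterates and a dither specified by a short key. For every key, the sampler is an explicit bijection of $\mathbb R^{2d}$ with a closed-form density. We show that a single public key of $O(\log n\log\log n+\log\log d)$ bits for all $n$ steps preserves the bound of Reeves and Pfister up to a constant factor, in squared Hellinger distance. The denoisers need only be measurable and square integrable. We also show that dithered recycling requires $\Omega(\log n)$ key bits.

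## 1 Introduction

Injected noise is the usual explanation for the robustness of stochastic diffusion samplers. Independent noise gives a chain rule for relative entropy, under which the errors of different steps add in squares. Analyses of deterministic samplers lack this chain rule and typically assume control of the derivatives of the denoiser.

Reeves and Pfister [1] analyze the stochastic sampler by comparing it with an idealized process. Their second proof of its Markov property shows that a certain linear combination of two consecutive iterates is Gaussian and independent of the later iterate. Thus each step leaves behind the kind of vector that the next step consumes. Can the sampler run on this leftover noise?

The difficulty is that the leftover is exactly Gaussian only for the idealized process. In the actual sampler, each error is fed back into all later noise. We show that a very small amount of randomness keeps these errors from reinforcing one another.

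### 1.1 Overview of Main Results

Let $\mu$ be a distribution on $\mathbb R^d$ with finite second moments. Fix step sizes $\delta_k>0$ and put $t_k=\delta_1+\dots+\delta_k$. The sampler and comparison process of [1] start at zero and satisfy
$$Z_k=Z_{k-1}+\delta_kf_k(Z_{k-1})+\sqrt{\delta_k}\,\tilde N_k, \tag{1}$$
$$Y_k=Y_{k-1}+\delta_kX+\sqrt{\delta_k}\,N_k. \tag{2}$$
Here $X\sim\mu$, and the noise vectors are independent with standard Gaussian law $\gamma$. Throughout, the $f_k$ are measurable and $\mathbb E\|f_k(Y_{k-1})\|^2<\infty$. Define
$$\Delta_n=D\big(\mathsf{Law}(Y_1,\dots,Y_n)\,\|\,\mathsf{Law}(Z_1,\dots,Z_n)\big),\qquad \Gamma_n=\sum_{k=1}^n\frac{\delta_k}{2}\,\mathbb E\big\|\mathbb E[X\mid Y_k]-f_k(Y_{k-1})\big\|^2 .$$
The symbol $\Delta_n$ always refers to the sampler with fresh noise. The proof of [1, Theorem 1], together with orthogonality of the increments of $\mathbb E[X\mid Y_k]$, gives
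$$\Delta_n\le\Gamma_n\le\frac{\delta_{\max}}2\operatorname{tr}\mathsf{Cov}(X)+\sum_{k=1}^n\frac{\delta_k}2\,\mathbb E\big\|f_k(Y_{k-1})-\mathbb E[X\mid Y_{k-1}]\big\|^2. \tag{3}$$

Let $\Phi$ be the standard normal distribution function, applied coordinatewise. A *dither* $u\in[0,1)^d$ defines the map
$$S_u(r)=\Phi^{-1}\big(\Phi(r)+u \bmod 1\big),$$
which is a bijection preserving $\gamma$. (We ignore null sets.)

The *recycled sampler* draws two independent standard Gaussian vectors, $\tilde N_1$ and $R_1$. It then runs (1), using for $k\ge2$
$$\tilde N_k=S_{u_k}(R_{k-1}),\qquad R_k=\frac{t_{k-1}Z_k-t_kZ_{k-1}}{\sqrt{t_{k-1}t_k\delta_k}}. \tag{4}$$
Let $\rho_k$ be the law of $(Z_k,R_k)$ when the dithers are held fixed. We compare it with
$$\pi_k=\mathsf{Law}(Y_k)\otimes\gamma .$$
We identify laws with their densities and write $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathsf{TV}^2\le\mathsf H^2\le D$.

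**Theorem 1.** For $n\ge4$ and $d\ge1$, there is an explicit finite set $\mathcal K$ of keys, each specifying dithers $u_2,\dots,u_n$, with
$$\log|\mathcal K|=O\big(\log n\log\log n+\log\log(d+2)\big).$$
The keys depend only on $(n,d)$. For every target, every choice of step sizes, and all $f_1,\dots,f_n$, a uniformly random key satisfies
$$\mathbb E_{\rm key}\,\mathsf H^2(\rho_n,\pi_n)\le 6\Delta_n+\frac{6\Gamma_n}{n^3}\le 7\,\Gamma_n. \tag{5}$$
For fixed $\epsilon>0$, the key length can be reduced to $O_\epsilon(\log n+\log\log(d+2))$ at the cost of a factor $n^\epsilon$ in (5).

**Remark 1.** The distance in (5) is computed after the key is fixed. By Markov's inequality, at least nine tenths of the keys give
$$\mathsf{TV}\big(\mathsf{Law}(Z_n/t_n),\ \mu*\mathsf N(0,t_n^{-1}\mathrm I)\big)\le\sqrt{70\,\Gamma_n}.$$
A key can therefore be drawn once after training, published, and used for every sample. The result is a deterministic sampler whose accuracy is controlled by (3).

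**Remark 2.** Put $x_k=Z_k/\sqrt{t_k}$ and $\sin^2\theta_k=\delta_k/t_k$. For $k\ge2$, a step is a dither, a shear and a rotation:
$$\begin{pmatrix}x_k\\R_k\end{pmatrix}=\begin{pmatrix}\cos\theta_k&\sin\theta_k\\-\sin\theta_k&\cos\theta_k\end{pmatrix}\begin{pmatrix}x_{k-1}\\ \tilde N_k+\sqrt{\delta_k}f_k(Z_{k-1})\end{pmatrix}. \tag{6}$$
Hence the sampler can be inverted exactly with one evaluation of each $f_k$. Shears and rotations preserve volume, so with $\phi$ the density of $\gamma$,
$$\rho_n(Z_n,R_n)=t_n^{-d/2}\prod_{k=1}^n\phi(\tilde N_k)\Big/\prod_{k=2}^{n-1}\phi(R_k).$$
No derivative of a denoiser appears.

**Remark 3.** We work in exact arithmetic, where an unrestricted algorithm could split the digits of one real number into many Gaussian vectors. The content of Theorem 1 is that the specific recursion (4) suffices. Its dithers are translations of a torus, and Theorem 2 shows that this recursion does need a growing key.

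Theorem 1 is proved in Section 2, and Section 3 explains the role of the dither. Section 4 contains two further results.

- Theorem 2 shows that any family of dithers satisfying (5) needs at least $\frac14\log_2n-O(1)$ key bits. This holds even if the key is secret and only $Z_n$ has to be accurate.
- Theorem 3 treats the moment-matching samplers of [1]. With toral shears in place of dithers, their rates $n^{-m}$ are preserved by a key whose length does not depend on $d$.

### 1.2 Background and Related Work

For the probability flow ODE, Li et al. [2] assume accuracy of both the score and its Jacobian, and show that mean-square accuracy alone is insufficient. Chen et al. [3] restore robustness with a stochastic corrector. The recent sampler of [4] injects noise of strength $\eta$, and its bound amplifies the score error by $\eta^{-1/2}$. That work minimizes denoiser evaluations, which we do not reduce. Exactly invertible samplers on a doubled state space [5] and samplers with small fixed noise codebooks [6] have been used in practice. We know of no earlier guarantee under mean-square accuracy alone for an invertible diffusion sampler.

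The idea of recycling through a reverse transition and a shift modulo one is due to Murray and Elliott [7] and Neal [8], in the setting of Markov chain Monte Carlo. Their transitions preserve the target exactly, so any sequence of shifts preserves it as well. MixFlows [9] use such shifts with inexact dynamics, with error bounds that grow with the number of steps. Bit-Swap [10] recycles bits in a related way for compression. Our contribution is to make inexact steps accumulate error in squares using a nearly minimal key.

After rounding, (1) is a branching program whose state has $\Omega(d)$ bits. General pseudorandom generators [11, 12] then reduce its randomness to a secret seed at least as long as that state. They give neither an invertible sampler nor a guarantee conditional on a short key. We use the generator of [11] through the discovery of Hoza, Pyne and Vadhan [13] that it works for *permutation* programs of unbounded width. Lemma 4 is a version of their analysis, which builds on [14]; we include a short proof by Harnack's inequality. Lemma 3 uses the idea of almost $k$-wise independent spaces [15].

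## 2 Proof of Theorem 1

We first describe one step. We then analyze independent dithers from a small family, and finally remove their independence.

Let
$$V_k=N_k+\sqrt{\delta_k}\,\big(X-f_k(Y_{k-1})\big)$$
be the noise that would make (1) move from $Y_{k-1}$ to $Y_k$. Let $L_k(z,\cdot)$ be its density with respect to $\gamma$, given $Y_{k-1}=z$. Define
$$D_k=\int L_k\log L_k\,d\pi_{k-1},\qquad J_k=2\int\big\|\nabla\sqrt{L_k}\big\|^2d\pi_{k-1},$$
where the gradient is in the second variable. For $k\ge2$, let $G_k$ be the bijection $(Z_{k-1},\tilde N_k)\mapsto(Z_k,R_k)$.

**Lemma 1.** The map $G_k$ sends the law $L_k\pi_{k-1}$ to $\pi_k$. Moreover, $\sum_kD_k=\Delta_n$ and $\sum_kJ_k=\Gamma_n$.

*Proof.* Write $Y_k=t_kX+W_k$. The pair $(Y_{k-1},V_k)$ has law $L_k\pi_{k-1}$, and its image is $(Y_k,\bar R_k)$, where
$$\bar R_k=\frac{t_{k-1}W_k-t_kW_{k-1}}{\sqrt{t_{k-1}t_k\delta_k}}. \tag{7}$$
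Since $\mathsf{Cov}(W_i,W_j)=\min(t_i,t_j)\mathrm I$, the vector $\bar R_k$ is standard Gaussian and independent of $(X,W_k,W_{k+1},\dots)$. This is the observation from [1], and it proves the first claim.

By [1, Lemma 1] and its first proof, $(Y_k)$ is Markov and $Y_k$ is sufficient for $X$ given $Y_1,\dots,Y_k$. The chain rule gives $\sum_kD_k=\Delta_n$. With $A=\sqrt{\delta_k}(X-f_k(Y_{k-1}))$, we have
$$L_k(z,\xi)=\mathbb E\big[e^{\langle\xi,A\rangle-\|A\|^2/2}\mid Y_{k-1}=z\big].$$
Therefore
$$\nabla\log L_k(Y_{k-1},V_k)=\mathbb E[A\mid Y_{k-1},V_k]=\sqrt{\delta_k}\big(\mathbb E[X\mid Y_k]-f_k(Y_{k-1})\big).$$
The last claim follows from $4\|\nabla\sqrt L\|^2=L\|\nabla\log L\|^2$. ∎

A bijection that preserves null sets in both directions acts on $L^2(\mathbb R^{2d})$ by change of variables, weighted by the square root of its Jacobian. This operator is unitary and order preserving. It sends the square root of a density to the square root of the image density.

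Let $\mathcal G_k$ and $\mathcal S_u$ be the operators of $G_k$ and $(z,r)\mapsto(z,S_ur)$, and put $\psi_k=\sqrt{\pi_k}$. Then
$$\sqrt{\rho_k}=\mathcal G_k\mathcal S_{u_k}\sqrt{\rho_{k-1}},\qquad(\mathcal G_k\mathcal S_u)^*\psi_k=\psi_{k-1}\sqrt{L_k(z,S_ur)}, \tag{8}$$
where the second identity follows from Lemma 1.

Call a random dither $u$ *$\eta$-mixing* if every smooth $g\in L^2(\gamma)$ satisfies
$$\Big\|\mathbb E_u[g\circ S_u]-\int g\,d\gamma\Big\|_{L^2(\gamma)}\le\eta\,\|\nabla g\|_{L^2(\gamma)}.$$

**Lemma 2.** If $u_2,\dots,u_n$ are independent and $\eta$-mixing, then
$$\mathbb E\,\mathsf H^2(\rho_n,\pi_n)\le\big(2\sqrt{\Delta_n}+\eta\sqrt{n\Gamma_n}\big)^2 .$$

*Proof.* The errors are controlled under $\pi_k$, so we discard mass wherever the sampler exceeds $\pi_k$ by too much. Define
$$b_1=\sqrt{\rho_1},\qquad a_k=\min(b_k,2\psi_k),\qquad b_k=\mathcal G_k\mathcal S_{u_k}a_{k-1}\quad(k\ge2).$$
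By order preservation, $0\le a_k\le\sqrt{\rho_k}$. We use the potential
$$\mathcal E_k(a)=\|a-2\psi_k\|^2-1=2\|a-\psi_k\|^2+1-\|a\|^2 .$$
The first expression shows that $\mathcal E_k(a_k)\le\mathcal E_k(b_k)$. The second, with $\|a_k\|\le1$, shows that
$$\|a_k-\psi_k\|^2\le\tfrac12\mathcal E_k(a_k),\qquad \mathsf H^2(\rho_k,\pi_k)\le2-2\langle a_k,\psi_k\rangle\le\mathcal E_k(a_k). \tag{9}$$

Write
$$\mathbb E_{u_k}\sqrt{L_k(z,S_{u_k}r)}=\beta(z)+w(z,r),\qquad\beta(z)=\int\sqrt{L_k(z,\cdot)}\,d\gamma .$$
For each $z$, the function $w$ has $\gamma$-mean zero. The mixing property gives $\|\psi_{k-1}w\|\le\eta\sqrt{J_k/2}$.

Now $\|b_k\|=\|a_{k-1}\|$, and $a_{k-1}$ is independent of $u_k$. Thus (8) gives
$$\mathbb E_{u_k}\mathcal E_k(b_k)-\mathcal E_{k-1}(a_{k-1})=4\langle a_{k-1},\psi_{k-1}(1-\beta)\rangle-4\langle a_{k-1}-\psi_{k-1},\psi_{k-1}w\rangle .$$
The quantity $2(1-\beta(z))$ is the squared Hellinger distance between $L_k(z,\cdot)\gamma$ and $\gamma$. Since $a_{k-1}\le2\psi_{k-1}$, the first term is at most $4D_k$. By (9), the second is at most $2\eta\sqrt{J_k\mathcal E_{k-1}(a_{k-1})}$.

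Hence $e_k=\mathbb E\,\mathcal E_k(a_k)$ satisfies $e_1\le2D_1$ and
$$e_k\le\big(\sqrt{e_{k-1}}+\eta\sqrt{J_k}\big)^2+4D_k .$$
For nonnegative numbers, $(\sqrt A+B)^2+C\le(\sqrt{A+C}+B)^2$. Induction therefore yields
$$\sqrt{e_n}\le2\Big(\sum_kD_k\Big)^{1/2}+\eta\sum_k\sqrt{J_k}.$$
Lemma 1, the Cauchy–Schwarz inequality and (9) finish the proof. ∎

**Lemma 3.** For $0<\eta\le1/2$, there is an explicit list $\mathcal A$ of dithers whose uniform distribution is $\eta$-mixing. Its size is a perfect square, and $\log|\mathcal A|=O(\log(1/\eta)+\log\log(d+2))$.

The proof is in Appendix A.

To correlate the dithers, we use the Margulis–Gabber–Galil graphs [16, Theorem 8.2]. For every $s$, this is an explicit 8-regular multigraph on $s^2$ vertices whose walk matrix has all nontrivial eigenvalues at most $5\sqrt2/8$ in modulus. Its $2p$-th power has degree $64^p$ and eigenvalue bound $\lambda=(25/32)^p$.

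Given an alphabet $\mathcal A$ of square size, set $\mathcal K_0=\mathcal A$ and $\mathcal K_{j+1}=\mathcal K_j\times\{1,\dots,64^p\}$. Each $\mathcal K_j$ has square size and so carries such a power graph. Following [11], define $g_j:\mathcal K_j\to\mathcal A^{2^j}$ by
$$g_0(x)=x,\qquad g_{j+1}(x,e)=\big(g_j(x),g_j(x[e])\big),$$
where $x[e]$ is the $e$-th neighbor of $x$.

**Lemma 4.** Let $T_k(a)$, for $k\le2^\ell$ and $a\in\mathcal A$, be unitary operators on a Hilbert space, and let $v,v'$ be unit vectors. Put
$$F(a_1,\dots,a_{2^\ell})=\|T_{2^\ell}(a_{2^\ell})\cdots T_1(a_1)v-v'\|^2 .$$
Then
$$\mathbb E_{x\in\mathcal K_\ell}F(g_\ell(x))\le\Big(\frac{1+\lambda}{1-\lambda}\Big)^{\ell}\,\mathbb E_{a\in\mathcal A^{2^\ell}}F(a).$$

*Proof.* We may take the space to be complex. Let $F_j$ be the mean of $F$ on a concatenation of $2^{\ell-j}$ independent outputs of $g_j$. It suffices to show that $F_{j+1}\le\frac{1+\lambda}{1-\lambda}F_j$.

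The walk matrix on $\mathcal K_j$ has the form $P_0+\lambda C$, where $P_0$ averages over all vertices, $\|C\|\le1$, and $P_0C=CP_0=0$. Thus $P_\zeta=P_0+\zeta C$ is a contraction for every complex $|\zeta|\le1$.

In the $i$-th block of length $2^{j+1}$, let $A_i(x)$ and $B_i(y)$ be the products of operators over the two halves, with letters $g_j(x)$ and $g_j(y)$. Define
$$Q_i(\zeta)=\frac1{|\mathcal K_j|}\sum_{x,y}P_\zeta(y,x)\,B_i(y)A_i(x).$$
This is the composition of the isometry $v\mapsto|\mathcal K_j|^{-1/2}(A_i(x)v)_x$, the operator $P_\zeta\otimes\mathrm I$, and the adjoint of an isometry. It is therefore a contraction. Consequently
$$h(\zeta)=2-2\operatorname{Re}\big\langle v',Q_{2^{\ell-j-1}}(\zeta)\cdots Q_1(\zeta)v\big\rangle$$
is nonnegative and harmonic on the unit disc. Since the blocks are independent, $h(0)=F_j$ and $h(\lambda)=F_{j+1}$. Harnack's inequality gives $h(\lambda)\le\frac{1+\lambda}{1-\lambda}h(0)$. ∎

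*Proof of Theorem 1.* Take $\mathcal A$ from Lemma 3 with $\eta=n^{-2}$. For independent dithers from $\mathcal A$, Lemma 2 and the inequality $(2x+y)^2\le5(x^2+y^2)$ give
$$\mathbb E\,\mathsf H^2(\rho_n,\pi_n)\le5(\Delta_n+\Gamma_n/n^3).$$

Let $\ell=\lceil\log_2n\rceil$ and $\mathcal K=\mathcal K_\ell$. Use the first $n-1$ letters of $g_\ell$ as the dithers. By (8), $\mathsf H^2(\rho_n,\pi_n)$ has the form of $F$ in Lemma 4, with identity operators for the unused letters.

Choose the least $p$ for which $\lambda\le1/(12\ell)$. The factor lost in Lemma 4 is then at most $e^{2/11}<6/5$, which proves (5). The key length is $\log_2|\mathcal A|+6p\ell$, with $p=O(\log\ell)$.

For the last assertion, choose instead a constant $p$ with $\frac{1+\lambda}{1-\lambda}\le2^{\epsilon/2}$. ∎

## 3 Recycled Noise: Intuition and Connections

By (8) and the triangle inequality, every sequence of dithers satisfies $\mathsf H(\rho_n,\pi_n)\le\sum_k\sqrt{D_k}$. This bound can be as large as $\sqrt{n\Delta_n}$, which typically does not vanish even with exact denoisers. The dither makes each new error nearly orthogonal to the accumulated error, and this removes the factor $n$.

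Two simpler ideas fail.

- **Freezing the noise.** Suppose $\tilde N_2,\dots,\tilde N_n$ are fixed in (1). If $X=0$ and $f_k=0$, then $Z_n$ has covariance $\delta_1\mathrm I$ rather than $t_n\mathrm I$.
- **Recycling through orthogonal maps.** Suppose $S_u$ is replaced by sign changes, permutations or rotations. For $\mu=\gamma$ and exact denoisers, (6) shows that $(x_n,R_n)$ is Gaussian with covariance of determinant one. The required determinant is $(1+t_n)^d$, so refining the steps cannot bring $\rho_n$ close to $\pi_n$.

### 3.1 Connection with Bits-Back Coding

With an unrestricted key there is an exact identity. It is the analogue for (1) of the accounting behind [7, 8, 10], and it identifies the path divergence with the mean endpoint divergence of an invertible sampler.

**Lemma 5.** If $u_2,\dots,u_n$ are independent and uniform on $[0,1)^d$, then $\mathbb E\,D(\pi_n\|\rho_n)=\Delta_n$.

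*Proof.* Equations (1) and (4) define a bijection
$$\Psi:(Z_1,\dots,Z_n,R_1)\mapsto(Z_n,R_n,u_2,\dots,u_n).$$
With uniform dithers, each $\tilde N_k$ is standard Gaussian and independent of the past. Hence the input to $\Psi$ is a path of the original sampler together with an independent Gaussian vector.

Now apply $\Psi$ to $(Y_1,\dots,Y_n,\bar R_1)$, with $\bar R_1\sim\gamma$ independent. The resulting dithers are $\bar u_k=\Phi(V_k)-\Phi(\bar R_{k-1})\bmod1$. By (7), the vectors $Y_n,\bar R_n,\dots,\bar R_1$ are independent. Both $V_k$ and $\bar u_{k+1},\dots,\bar u_n$ are functions of $(Y_n,\bar R_n,\dots,\bar R_k)$. It follows that the $\bar u_k$ are independent, uniform, and independent of $(Y_n,\bar R_n)\sim\pi_n$.

The two inputs have divergence $\Delta_n$, and the two outputs have divergence $\mathbb E\,D(\pi_n\|\rho_n)$. Bijections preserve divergence. ∎

### 3.2 Connection with Branching Programs

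Recycling turns the sampler into a reversible program that reads one dither per step. Its state space is infinite, but its action on square roots of densities is unitary, so the size of that space never enters Lemma 4. This is why Theorem 1 uses Hellinger distance. We do not prove a relative entropy bound for short keys.

## 4 Additional Results

### 4.1 Necessity of the Key

**Theorem 2.** There is a universal $c>0$ with the following property. Let $n\ge4$ and $d\ge1$, and let $(u_2,\dots,u_n)$ be a random sequence of dithers taking at most $K$ values. For the target $X=0$, there are step sizes and constant functions $f_k$ such that
$$\Gamma_n\le\frac{K^{-12}}n\qquad\text{and}\qquad\mathsf{TV}\big(\mathsf{Law}(Z_n),\mathsf{Law}(Y_n)\big)\ge cK^{-8}.$$
Here the law of $Z_n$ is averaged over the dithers.

Thus a universal bound $\mathsf{TV}^2\le C\,\Gamma_n$ forces $K^4\ge c^2n/C$. For constant $C$, the dependence on $n$ in Theorem 1 is optimal up to the factor $\log\log n$. For $C=n^\epsilon$ with $0<\epsilon<1$, it is optimal up to a constant.

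*Proof.* With constant $f_k$ the coordinates evolve separately, so we may take $d=1$. Let
$$\delta_1=1,\qquad\delta_2=\dots=\delta_{n-1}=\tau,\qquad\delta_n=1/\tau .$$
Set $f_1=f_n=0$, and $f_k=h_k/\sqrt\tau$ for $2\le k\le n-1$. Here $h_k=\pm s/n$, and the signs and $s\le1$ will be chosen below. Then $\Gamma_n\le s^2/n$. All sums over $k$ in this proof run from $2$ to $n-1$.

As $\tau\to0$, the recursion (6) converges almost surely to
$$\tilde N_k=S_{u_k}(R_{k-1}),\qquad R_k=\tilde N_k+h_k\quad(2\le k<n),\qquad x_n=\tilde N_n,$$
because the limiting trajectory almost surely avoids the discontinuities of the dithers. The variable $\Phi(Y_n/\sqrt{t_n})$ is uniform. It therefore suffices to find an integer $j\ge1$ for which the limiting recursion has $|\mathbb Ee^{2\pi ij\Phi(\tilde N_n)}|\ge c'K^{-8}$.

*First-order expansion.* Let $g=\Phi'\circ\Phi^{-1}$, extended with period one. Since $g'=-\Phi^{-1}$ has unit norm in $L^2(0,1)$, we have $|g(v)-g(v')|\le|v-v'|^{1/2}$. Working modulo one, put
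$$\sigma_k=u_{k+1}+\dots+u_n,\qquad U=\Phi(R_1)+u_2+\dots+u_n .$$
The variable $U$ is uniform and independent of the dithers.

The increment $\Phi(R_k)-\Phi(\tilde N_k)$ has modulus at most $|h_k|$ and is within $h_k^2$ of $h_kg(\Phi(\tilde N_k))$. Hence $\Phi(\tilde N_k)$ is within $s$ of $U-\sigma_k$, and
$$\Phi(\tilde N_n)=U+\sum_kh_k\,g(U-\sigma_k)+O(s^{3/2}).$$
Write $\nu_k(j)=\mathbb Ee^{2\pi ij\sigma_k}$ and $\hat g_j=\int_0^1g(v)\cos(2\pi jv)\,dv$. Since $g$ is even,
$$\mathbb Ee^{2\pi ij\Phi(\tilde N_n)}=2\pi ij\,\hat g_j\sum_kh_k\nu_k(j)+O(js^{3/2}+j^2s^2), \tag{10}$$
with a universal implied constant. On $(0,1)$ we have $g''=-1/g\le-\sqrt{2\pi}$. Two integrations by parts give
$$|\hat g_j|=\frac1{(2\pi j)^2}\int_0^1\frac{1-\cos2\pi jv}{g(v)}\,dv\ge\frac{\sqrt{2\pi}}{(2\pi j)^2}.$$

*Choice of frequency.* The Fejér kernel $\sum_{|j|<2K}(1-\frac{|j|}{2K})e^{2\pi ijx}$ is nonnegative and equals $2K$ at zero. Two independent copies of $\sigma_k$ agree with probability at least $1/K$. Averaging the kernel over their difference gives
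$$\sum_{j=1}^{2K-1}|\nu_k(j)|^2\ge\frac12 .$$
Since $|\nu_k|\le1$, some $1\le j<2K$ satisfies $\sum_k|\nu_k(j)|\ge(n-2)/(4K)\ge n/(8K)$.

Choose the signs of $h_k$ to match either the real parts or the imaginary parts of $\nu_k(j)$. One of these choices gives $|\sum_kh_k\nu_k(j)|\ge s/(16K)$. The main term in (10) then has modulus at least $s/(32\sqrt{2\pi}K^2)$.

Take $s=c_0K^{-6}$, with $c_0$ a small universal constant. The error in (10) is then at most half of this lower bound, which completes the proof. ∎

### 4.2 Moment Matching without Additional Noise

Consider a general sampler
$$Z_k=F_k(Z_{k-1},\tilde N_k), \tag{11}$$
where $F_k$ is measurable and each $F_k(z,\cdot)$ is a diffeomorphism of $\mathbb R^d$. The covariance-matched sampler of [1] has this form. So does every moment-matching sampler of [1]: its transitions are Gaussian convolutions, and one may take $F_k(z,\cdot)$ to be the map given by successive conditional quantiles. Let $\Delta_n$ be the path divergence of (11) with fresh noise.

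Assume that $d$ is even, adding a zero coordinate to $X$ if necessary. Group the coordinates of $\Phi(r)$ into pairs, and apply the same one of the four maps
$$(v,v')\mapsto(v\pm2v',v'),\qquad(v,v')\mapsto(v,v'\pm2v)\pmod1$$
to every pair. Composing with $\Phi^{-1}$ gives four bijections preserving $\gamma$. We use these in place of $S_u$ in (4). Unlike dithers, they stretch distances on the torus, and Theorem 2 does not cover them.

**Theorem 3.** If the map is chosen by two fresh bits at each step, then the recycled version of (11) satisfies
$$\mathbb E\,\mathsf H^2(\rho_n,\pi_n)\le14\,\Delta_n .$$
With an explicit key of $O(\log n\log\log n)$ bits in total, independent of $d$, the same bound holds with constant $17$.

In particular, [1, Theorem 3] gives $\Delta_n=O(n^{-m})$ for uniform steps when $m$ posterior moments are matched and the tails are sub-Gaussian. This rate is retained with two Gaussian vectors and one public key.

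*Proof.* We first show that the average of the four maps has norm at most $\lambda=\sqrt3/2$ on mean-zero functions in $L^2(\gamma)$. This is a classical argument from the analysis of Margulis graphs [16, Section 8].

The maps permute the nonzero characters $\chi\in(\mathbb Z^2)^{d/2}$ of the torus and preserve the position of the first nonzero pair $(x,y)$. Call $|x|+|y|$ the size of $\chi$. Among its four images, either three are larger and one is smaller, or two are larger and two have the same size.

In the quadratic form of the averaging operator, use $2|ab|\le\omega|a|^2+\omega^{-1}|b|^2$. Take $\omega=3^{-1/2}$, $1$ or $3^{1/2}$ according as the image is larger, equal or smaller. The norm is then at most
$$\tfrac14\max\big(2\sqrt3,\ 2+2/\sqrt3\big)=\sqrt3/2 .$$

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^{2d})$ onto functions of the form $a(z)\sqrt{\phi(r)}$. We have shown that the average of the four associated unitary operators is $\Pi+\lambda C$, where $\|C\|\le1$ and $\Pi C=C\Pi=0$. With $\mathcal G_k$ now defined by (11), the function
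$$h(\zeta)=2-2\operatorname{Re}\big\langle\psi_n,\ \mathcal G_n(\Pi+\zeta C)\cdots\mathcal G_2(\Pi+\zeta C)\sqrt{\rho_1}\big\rangle$$
is nonnegative and harmonic on the unit disc, and $h(\lambda)=\mathbb E\,\mathsf H^2(\rho_n,\pi_n)$.

Uniform dithers have $\mathbb E\,\mathcal S_u=\Pi$, so $h(0)$ is the mean squared Hellinger distance for uniform dithers. The proof of Lemma 5 applies to (11) with $V_k=F_k(Y_{k-1},\cdot)^{-1}(Y_k)$, and gives $h(0)\le\Delta_n$. By Harnack's inequality,
$$h(\lambda)\le(2+\sqrt3)^2\Delta_n\le14\,\Delta_n .$$
Applying Lemma 4 to this four-letter alphabet, as in the proof of Theorem 1, loses a further factor of at most $6/5$. ∎

## Appendix A: A Small Family of Dithers

*Proof of Lemma 3.* Let $r=\max(1,\lceil\log_2d\rceil)$ and $w=\lceil3/\eta^2\rceil$. Choose a prime $q$ between $w^2(r+2)$ and twice that number.

Index the coordinates by $0\le i<d$. Let $p_i$ be the polynomial of degree less than $r$ over $\mathbb F_q$ whose coefficients are the binary digits of $i$. For $a,b,c\in\mathbb F_q$, define a dither with $i$-th coordinate
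$$\frac1q\Big[a\,\big(b+p_i(c)\big)^{-1}\Big].$$
Here $0^{-1}=0$, and the brackets denote the representative in $\{0,\dots,q-1\}$. Repeat each triple $q$ times, so that $|\mathcal A|=q^4$.

Let $\hat g(\chi)$, for $\chi\in\mathbb Z^d$, be the Fourier coefficients of $g\circ\Phi^{-1}$. Averaging over the dither multiplies $\hat g(\chi)$ by
$$\nu(\chi)=\mathbb P_{b,c}\Big[\sum_i\chi_i\big(b+p_i(c)\big)^{-1}=0\ \text{in }\mathbb F_q\Big]\in[0,1].$$
We must bound $\sum_{\chi\ne0}\nu(\chi)^2|\hat g(\chi)|^2$. Let $|\chi|_0$ be the number of nonzero entries of $\chi$. The Gaussian Poincaré inequality in each coordinate gives
$$\sum_\chi|\chi|_0\,|\hat g(\chi)|^2\le\|\nabla g\|^2_{L^2(\gamma)}. \tag{12}$$
We distinguish three classes of nonzero characters.

*More than $w$ nonzero entries.* By (12), these contribute at most $\|\nabla g\|^2/w$.

*At most $w$ nonzero entries, not all divisible by $q$.* Fix $i_0$ with $\chi_{i_0}\ne0$ in $\mathbb F_q$. Except with probability $wr/q$, the value $p_{i_0}(c)$ differs from $p_i(c)$ for every other $i$ in the support. In that case $\sum_i\chi_i/(b+p_i(c))$ is a nonzero rational function of $b$. It has fewer than $w$ zeros, and at most $w$ values of $b$ make a denominator vanish. Thus $\nu(\chi)\le w(r+2)/q\le1/w$. By (12), this class contributes at most $\|\nabla g\|^2/w^2$.

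*All entries divisible by $q$.* We claim that in one dimension
$$\sum_{\chi\in q\mathbb Z\setminus\{0\}}|\hat g(\chi)|^2\le\frac3q\int(g')^2d\gamma. \tag{13}$$
The left side is the variance of $q^{-1}\sum_{j=0}^{q-1}g(\xi_j)$, where $\xi_j=\Phi^{-1}((U+j)/q)$ and $U$ is uniform on $(0,1)$. We bound each term in the form
$$\operatorname{Var}g(\xi_j)\le C_j\,\mathbb E\,g'(\xi_j)^2 .$$

For the two end cells, $\xi_j$ is a standard Gaussian conditioned on a half-line, and the Brascamp–Lieb inequality gives $C_j=1$.

For the other cells, put $j'=\min(j,q-1-j)$. Concavity gives $\Phi'(\Phi^{-1}(v))\ge\sqrt{2/\pi}\min(v,1-v)$, so $|d\xi_j/dU|\le\sqrt{\pi/2}/j'$. The uniform law on $(0,1)$ has Poincaré constant $\pi^{-2}$, and we may take $C_j=1/(2\pi j'^2)$.

Hence $\sum_jC_j\le2+\pi/6<3$. The triangle and Cauchy–Schwarz inequalities bound the variance by
$$q^{-2}\Big(\sum_jC_j\Big)\sum_j\mathbb E\,g'(\xi_j)^2\le\frac3q\int(g')^2d\gamma,$$
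which proves (13). Applying (13) in each coordinate and summing shows that the third class contributes at most $3\|\nabla g\|^2/q$.

The total is at most $(w^{-1}+w^{-2}+3/q)\|\nabla g\|^2\le(3/w)\|\nabla g\|^2\le\eta^2\|\nabla g\|^2$. ∎
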